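# Sharp Guarantees for Welfare-Centric Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare-centric clustering charges each demographic group for its distance to the centers and for its misrepresentation in the clusters. Zhang, Esmaeili, and Morgenstern showed that $\alpha$-approximate centers give ratio $2+\alpha$ for $k$-median costs and $6+4\alpha$ for $k$-means costs, up to an additive error. We improve both ratios for every $\alpha$ and every number of groups, under the Rawlsian and the Utilitarian objective, and we show that the new ratios are the exact worst case of this approach. For two groups, the polynomial-time Utilitarian ratios drop from $3.74$ to $3.27$ and from $26$ to $11.48$. We also reduce the Rawlsian additive error.

We then give an algorithm that lets the assignment guide the centers. Its running time is exponential only in $k$ and $1/\epsilon$, however many groups there are. It attains ratio $1+\epsilon$ in Euclidean space. In general metrics it attains $3+\epsilon$ and $9+\epsilon$, which is optimal for the Rawlsian objective.

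## 1 Introduction

A clustering can serve a group badly by placing its members far from their centers, or by segregating them. Dickerson et al. [9] argued that these harms should be weighed together, and Zhang et al. [14] turned this proposal into two optimization problems. Each group has a disutility that combines distance and proportional violation. The Rawlsian objective is the largest disutility, and the Utilitarian objective is their sum.

The algorithms of [14] choose centers with an $\alpha$-approximation for the distance term alone, and then solve and round an assignment LP. Their analysis moves each optimal cluster to a single chosen center. This is wasteful, because a cluster can be divided into small parts with the same color proportions, and each part can go to its own center. Moreover, centers chosen by distance alone need not suit the mixed clusters that they later serve. We address both losses.

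**Our Contributions and Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Write $\ell$ for the number of groups.

- In Section 4.1, we determine the exact ratio of the two-stage approach. We also lower the numerator of the Rawlsian additive error from $(\ell+1)k$ to $O(k+\ell)$.
- In Section 4.2, we go below that ratio with an algorithm that is fixed-parameter tractable in $k$.

The table shows the polynomial-time Utilitarian ratios in general metrics. It uses $\alpha=1+2/e$ for $k$-median [13] and $\alpha=5$ for $k$-means [6], omitting $\epsilon$ terms. Proofs appear in the appendices.

| | $k$-median | $k$-means |
|---|---|---|
| Zhang et al. [14] | 3.74 | 26 |
| This paper, three groups | 3.45 | 13.63 |
| This paper, two groups | 3.27 | 11.48 |
| This paper, two groups with zero tolerance | 2.74 | 11.48 |

## 2 Related Work

The closest work is [14]. For hard proportion constraints with a small additive violation, Bera et al. [3] obtain ratios $2+\alpha$ and $(2+\sqrt\alpha)^2$. Our ratios are below both for every $\ell$. Cheng et al. [7] obtain $2\alpha+1+\epsilon$ for fractional fair $k$-means, but their result is specific to Euclidean space and to a sum objective.

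The small parts in our analysis are fractional versions of the fairlets of Chierichetti et al. [8], who obtain $1+\alpha$ for two equal, exactly balanced groups. The saving from letting one of $\ell$ points represent the rest is familiar from Gusfield's center-star method [11]. In our setting the points of a fairlet have unequal weights that the center selection does not know, and the representative has to be drawn from a tailored distribution.

The Rawlsian objective contains socially fair clustering, whose polynomial-time ratio is $O(\log\ell/\log\log\ell)$ [12]. With parameter $k$, Goyal and Jaiswal [10] give tight ratios $3+\epsilon$ and $9+\epsilon$ for that problem, and Abbasi et al. [1] give $1+\epsilon$ in Euclidean space. Both assign points to their nearest centers. Parameterized algorithms for constrained clustering [2, 4, 5] allow other assignments, but minimize a single total cost.

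Our second algorithm borrows the witness-and-update scheme of [1], and the use of existing centers as stand-ins for nearby points from [4]. Its main new content is the Rawlsian case with unboundedly many groups, where the dual of the assignment LP tells us where to look for a witness.

## 3 Problem Statement

The input is a set $\mathcal C$ of $n$ points in a metric $d$, partitioned into $\ell\ge2$ colors. Point $j$ has color $\chi(j)$. The points of color $h$ form $\mathcal C^h$, with $n_h=|\mathcal C^h|$ and $r_h=n_h/n$. At most $k$ centers are chosen from a set $F$. Either $F$ is finite and given, or the points lie in $F=\mathbb R^m$, which we call the Euclidean case. In that case we assume exact real arithmetic.

Each color has tolerances $\alpha_h,\beta_h\ge0$. Without loss of generality, $0\le r_h-\beta_h\le r_h+\alpha_h\le1$. A cluster with color counts $y\in\mathbb R^\ell_{\ge0}$ and size $|y|=\sum_hy_h$ causes color $h$ the violation
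$$v_h(y)=\max\{\,y_h-(r_h+\alpha_h)|y|,\ (r_h-\beta_h)|y|-y_h,\ 0\,\}.$$

Let $x$ be a fractional assignment to centers $S$, and let $y_i$ be the vector of loads $y_{ih}=\sum_{j\in\mathcal C^h}x_{ij}$. For $p\in\{1,2\}$ define
$$\mathcal D_h(x)=\sum_{i\in S}\sum_{j\in\mathcal C^h}x_{ij}d^p(i,j),\qquad \mathcal V_h(x)=\sum_{i\in S}v_h(y_i),\qquad D_h(x)=\frac{\lambda\mathcal D_h(x)+(1-\lambda)\mathcal V_h(x)}{n_h}.$$
We take $\lambda\in(0,1]$, since a single cluster is optimal when $\lambda=0$.

Both objectives have the form $\max_{\theta\in\Theta}\sum_h\theta_hD_h(x)$.

- **Rawlsian:** $\Theta$ is the probability simplex.
- **Utilitarian:** $\Theta=\{(1,\dots,1)\}$.

We write $\mathrm{OPT}$ for the minimum over centers and integral assignments. We write $\mathrm{LP}(S)$ for the minimum over fractional assignments to $S$, which is the assignment LP of [14].

A set $S$ of at most $k$ centers is *$\alpha$-approximate* if it minimizes
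$$\max_{\theta\in\Theta}\sum_h\frac{\theta_h}{n_h}\sum_{j\in\mathcal C^h}d^p(j,S)$$
within a factor $\alpha\ge1$. This is socially fair clustering in the Rawlsian case and weighted clustering in the Utilitarian case.

Given such a set, [14] achieves cost $(2+\alpha)\mathrm{OPT}$ for $p=1$ and $(6+4\alpha)\mathrm{OPT}$ for $p=2$, plus an additive error. That error is $(\ell+1)k/\min_hn_h$ for the Rawlsian objective and $2k\sum_h1/n_h$ for the Utilitarian objective.

## 4 Algorithms and Theoretical Guarantees

Let $\sigma\in(0,1)$ be the unique positive root of
$$(\ell-1)(\alpha+\sigma)(1-\sigma)=2\sigma. \tag{1}$$
Our ratios are
$$\Gamma_1=\alpha+1+\sigma,\qquad \Gamma_2=\alpha+4\Big(1-\frac1\ell\Big)(1+\sqrt\alpha).$$
They satisfy $\Gamma_1<2+\alpha$ and $\Gamma_2<(2+\sqrt\alpha)^2<6+4\alpha$. Our additive error $c$ is, according to the objective,
$$c_R=(1-\lambda)\,\frac{k+\min\{k\ell,\ 2k+2\ell\}}{\min_hn_h}\qquad\text{or}\qquad c_U=2k\sum_h\frac1{n_h}.$$

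### 4.1 Algorithm with Fixed Centers: TwoStageAlg

> **Algorithm 1: TwoStageAlg**
> 1. Compute an $\alpha$-approximate set $S$.
> 2. Solve the assignment LP for $S$.
> 3. Round the solution using Lemma 4.3.

The first two steps are those of [14]. To analyze them, we break an optimal cluster into fairlets, each holding one point of every color present. A fairlet travels to the center nearest to one of its members, its *pivot*. The pivot makes no detour, and this is the source of the saving.

**Lemma 4.1.** *There are $\xi\ge0$ and $\zeta\ge1$, depending only on $p,\alpha,\ell$, with $\xi\alpha+\zeta=\Gamma_p$ and the following property. For all points $j_1,\dots,j_\ell$, every probability vector $\rho$, every location $o$, and every nonempty center set $S$,*
$$\min_{i\in S}\sum_u\rho_ud^p(j_u,i)\le\xi\sum_u\rho_ud^p(j_u,S)+\zeta\sum_u\rho_ud^p(j_u,o).$$
*In the Euclidean case with $p=2$, the constants for two colors work for every $\ell$.*

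A fairlet has the proportions of its cluster, so moving fairlets separately creates no extra violation. Different groups may prefer different pivots, and LP duality lets us reconcile them.

**Lemma 4.2.** *If $S$ is $\alpha$-approximate, then $\mathrm{LP}(S)\le\Gamma_p\,\mathrm{OPT}$.*

The Rawlsian rounding of [14] treats each color separately, so the size of a cluster can change by $\ell$. We first move to a fractional solution in which only $O(k+\ell)$ loads need rounding at all.

**Lemma 4.3.** *For any set $S$ of at most $k$ centers, an integral assignment of cost at most $\mathrm{LP}(S)+c$ can be found in polynomial time.*

Lemmas 4.2 and 4.3 give our first main result.

**Theorem 4.4.** *For either objective, TwoStageAlg returns a solution of cost at most $\Gamma_p\,\mathrm{OPT}+c$. In the Euclidean case, $\Gamma_2$ may be replaced by $\alpha+2\sqrt\alpha+2$ for every $\ell$.*

With two groups and small tolerances, the $k$-median ratio improves further.

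**Theorem 4.5.** *Let $\ell=2$ and $p=1$. Suppose that all tolerances are at most $\delta\min_hr_h$ for some $\delta<1$, and set $K=\frac{1+\delta}{1-\delta}$. Then $\Gamma_1$ in Theorem 4.4 may be replaced by $\alpha+K$ for the Utilitarian objective and by $\alpha+\frac98K$ for the Rawlsian objective.*

For general metrics and tolerances, no assignment procedure improves on Theorem 4.4.

**Theorem 4.6.** *Fix either objective, $p\in\{1,2\}$, $\ell\ge2$, $\alpha>1$, and $\Gamma<\Gamma_p$. There is an instance with an $\alpha$-approximate set $S$ such that $\mathrm{LP}(S)>\Gamma\,\mathrm{OPT}+c$.*

### 4.2 Algorithm with Moving Centers: RefineAlg

To go further we let the assignment influence the centers. An optimal dual solution of the assignment LP gives a vector $\theta\in\Theta$ (Fact A.2), and hence point weights
$$w_j=\lambda\theta_{\chi(j)}/n_{\chi(j)}. \tag{2}$$
We sample a point using these weights and move a center toward it.

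Let $\kappa=1$ in the Euclidean case and $\kappa=3$ otherwise. For $\epsilon\in(0,1]$ set
$$\eta=\epsilon/32,\qquad T=1+k\big\lceil1+\eta^{-1}\ln(704k/\epsilon^3)\big\rceil.$$

> **Algorithm 2: RefineAlg**
> 1. Compute a $10^p$-approximate set $S_0$.
> 2. Perform $\lceil(k^2/\eta^3)^T k^k\ln n\rceil$ independent runs. A run draws the entries of $Z=(z_1,\dots,z_k)$ independently and uniformly from $S_0$, and then repeats the following $T$ times.
>    - Solve the assignment LP for $Z$, and obtain $\theta$ and $w$.
>    - Draw an index $i\in\{1,\dots,k\}$ uniformly.
>    - With probability $1/2$, let $q$ be a uniform entry of $Z$. Otherwise draw $q\in\mathcal C$ with probability proportional to $w_qd^p(q,Z)$, arbitrarily if all these values vanish.
>    - In the Euclidean case, replace $z_i$ by $(1-2\eta)z_i+2\eta q$. Otherwise replace it by the element of $F$ nearest to $q$.
> 3. Round the best LP solution encountered using Lemma 4.3.

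Fix an optimal solution with centers $o_i$ and clusters $C_i$. While the LP value is too large, an iteration has a reasonable chance of moving some $z_i$ closer to $o_i$ by a factor $1-\eta$. This can happen only a bounded number of times.

**Lemma 4.7.** *With probability at least $k^{-k}(\eta^3/k^2)^T$, a run solves an LP of value at most $(1+\epsilon)\kappa^p\,\mathrm{OPT}$.*

**Theorem 4.8.** *For either objective and any number of groups, RefineAlg returns a solution of cost at most $(1+\epsilon)\kappa^p\,\mathrm{OPT}+c$ with probability at least $1-1/n$. Its running time is $2^{O(k\epsilon^{-1}\log^2(2k/\epsilon))}$ times a polynomial in the input size. The term $c$ can be removed if the exponential factor may also depend on $\ell$.*

**Remark 4.9.** Even with the parameterized subroutines of [1, 10], the Rawlsian ratios of [14] are $3$ and $10$ in Euclidean space, and $5$ and $42$ in general metrics. Theorem 4.8 gives $1$ and $1$, and $3$ and $9$, respectively, all up to $\epsilon$.

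The factor $3^p$ is optimal, by the standard reduction used for socially fair clustering [10]. Given a Hitting Set instance, let $F$ be its elements and make each set a point with its own color. Put a set at distance $1$ from its elements and $3$ from the other elements, and let all remaining distances be $2$. With $\lambda=1$ we have $c_R=0$, and any ratio below $3^p$ decides this W[2]-hard problem.

## A Useful Facts

**Fact A.1.** *Each $v_h$ is positively homogeneous and subadditive. Moreover,*
$$|v_h(y)-v_h(y')|\le|y_h-y'_h|+\big||y|-|y'|\big|.$$

*Proof.* The function $v_h$ is a maximum of three linear forms, each of which satisfies the inequality. ∎

**Fact A.2.** *For every $S$, one can compute in polynomial time a vector $\theta\in\Theta$ with $\mathrm{LP}(S)=\min_x\sum_h\theta_hD_h(x)$.*

*Proof.* The Utilitarian case is the definition. In the Rawlsian case, take optimal dual multipliers of the constraints $D_h(x)\le z$ in the LP that minimizes $z$. ∎

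For the fixed optimal solution, let $a_j=d(j,o_i)$ when $j\in C_i$, and let $\mathcal D_h^*$ and $\mathcal V_h^*$ be its distance and violation terms. Given $\theta$ and the weights (2), put
$$A=\sum_jw_ja_j^p,\qquad V=(1-\lambda)\sum_h\theta_h\mathcal V_h^*/n_h.$$

**Fact A.3.** *For every $\theta\in\Theta$ we have $A+V\le\mathrm{OPT}$. If $S$ is $\alpha$-approximate, then $\sum_jw_jd^p(j,S)\le\alpha\,\mathrm{OPT}$.*

*Proof.* The first inequality is the definition of the objective. Since violations are nonnegative, the optimal centers have distance objective at most $\mathrm{OPT}/\lambda$. This gives the second. ∎

## B Omitted Proofs

### Proof of Lemma 4.1

Let $i_u\in S$ be nearest to $j_u$. Write $s_u=d(j_u,S)$ and $a_u=d(j_u,o)$. Then $d(j_v,i_u)\le s_u+a_u+a_v$ for $v\ne u$.

**The case $p=1$.** Let $\bar s=\sum_u\rho_us_u$ and $\bar a=\sum_u\rho_ua_u$. Center $i_u$ costs at most
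$$s_u+\bar a+(1-2\rho_u)a_u. \tag{3}$$

We first show that
$$1-\sigma^2\le2/\ell. \tag{4}$$
If $\sigma\ge1-1/\ell$, this follows from $1-\sigma^2\le2(1-\sigma)$. Otherwise $\alpha\ge1$ and (1) give $1-\sigma^2\le2\sigma/(\ell-1)\le2/\ell$.

Call $u$ *heavy* if $1-2\rho_u\le\sigma^2$, and *light* otherwise. By (4), an index of largest weight is heavy. Define
$$f_u=\rho_u\quad\text{if $u$ is heavy},\qquad f_u=\frac{\sigma^2\rho_u}{1-2\rho_u}\quad\text{if $u$ is light}.$$
In both cases $f_u\le\rho_u$ and $f_u(1-2\rho_u)\le\sigma^2\rho_u$.

Put $\gamma=(1-\sigma)/2$. The identity
$$\sigma^2\rho_u-(\rho_u-2\gamma^2)(1-2\rho_u)=2(\rho_u-\gamma)^2$$
shows that $f_u\ge\rho_u-2\gamma^2$ for light $u$. There are at most $\ell-1$ light indices, so (1) gives
$$\sum_uf_u\ge1-2(\ell-1)\gamma^2=1-\frac{\sigma(1-\sigma)}{\alpha+\sigma}=\frac{\alpha+\sigma^2}{\alpha+\sigma}=:\frac1\xi.$$

Choose the pivot $u$ with probability proportional to $f_u$. The expectation of (3) is at most $\xi\bar s+(1+\xi\sigma^2)\bar a$. With $\zeta=1+\xi\sigma^2$ we have $\xi\alpha+\zeta=\alpha+\sigma+1=\Gamma_1$.

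**The case $p=2$.** Write $\|a\|^2=\sum_u\rho_ua_u^2$, and keep the notation $\bar a$. Summing over ordered pairs, define the positive semidefinite form
$$Q(s,a)=\sum_{u\ne v}\rho_u\rho_v(s_u+s_v)(a_u+a_v).$$
Choose $u$ with probability $\rho_u$. The expected cost of $i_u$ is at most
$$\sum_u\rho_u^2s_u^2+\sum_{u\ne v}\rho_u\rho_v(s_u+a_u+a_v)^2=\|s\|^2+Q(s,a)+Q(a,a).$$

Let $g=4-4/\ell$. Since $\sum_u\rho_u^2a_u^2\ge\bar a^2/\ell$ and $\bar a^2\le\|a\|^2$,
$$Q(a,a)=2\|a\|^2+2\bar a^2-4\sum_u\rho_u^2a_u^2\le g\|a\|^2.$$
The same holds for $s$, so Cauchy–Schwarz gives $Q(s,a)\le g\|s\|\|a\|$. The expected cost is therefore at most
$$\|s\|^2+g\|s\|\|a\|+g\|a\|^2\le\Big(1+\frac g{2\sqrt\alpha}\Big)\|s\|^2+\Big(g+\frac{g\sqrt\alpha}2\Big)\|a\|^2. \tag{5}$$
Taking these coefficients as $\xi$ and $\zeta$ gives $\xi\alpha+\zeta=\Gamma_2$.

In Euclidean space, let $\mu=\sum_u\rho_uj_u$ and $\nu=\sum_u\rho_ud^2(j_u,\mu)\le\|a\|^2$. Center $i_u$ costs $\nu+d^2(\mu,i_u)\le\nu+(d(\mu,j_u)+s_u)^2$. The expectation of this is at most $\|a\|^2+(\|a\|+\|s\|)^2$, which is the left side of (5) with $g=2$. ∎

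### Proof of Lemma 4.2

Take $\theta$ from Fact A.2. It suffices to construct a fractional assignment $x$ with $\sum_h\theta_hD_h(x)\le\Gamma_p\mathrm{OPT}$.

Consider an optimal cluster $C$ with center $o$ and color counts $y$. Set $m_h=\lambda\theta_hy_h/n_h$. If all $m_h$ vanish, send $C$ to any one center of $S$. Otherwise let $\rho_h=m_h/\sum_um_u$.

For each color present, independently draw a uniform point $j_h\in C\cap\mathcal C^h$. Absent colors have weight zero and play no role. Let $i$ be the center that Lemma 4.1 provides for these points, and send mass $y_h$ of each $j_h$ to $i$. Define $x$ on $C$ as the expectation of this random allocation. A point of color $h$ is drawn with probability $1/y_h$, so it is assigned total mass one.

In every outcome, one center receives the whole vector $y$. Under $x$, the centers therefore receive multiples of $y$ whose coefficients sum to one. By homogeneity, their violations sum to $v_h(y)$. Adding all clusters and using subadditivity gives $\mathcal V_h(x)\le\mathcal V_h^*$.

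The $w$-weighted distance cost of $C$ is at most
$$\sum_hm_h\,\mathbb E\big[\xi d^p(j_h,S)+\zeta a_{j_h}^p\big]=\sum_{j\in C}w_j\big(\xi d^p(j,S)+\zeta a_j^p\big).$$
Sum over the clusters. By Fact A.3 and $\zeta\ge1$,
$$\sum_h\theta_hD_h(x)\le\xi\alpha\,\mathrm{OPT}+\zeta A+V\le(\xi\alpha+\zeta)\mathrm{OPT}=\Gamma_p\mathrm{OPT}.$$
The Euclidean constants of Lemma 4.1 give the second statement of Theorem 4.4 in the same way. ∎

### Proof of Theorem 4.5

Take $\theta$ from Fact A.2 and let $\bar\theta=\theta/(\theta_1+\theta_2)$.

The two functions $u\mapsto v_h(u,1-u)$ are piecewise linear, and all their breakpoints lie within $\delta\min_hr_h$ of $r_1$. Both are linear between consecutive members of the set consisting of the breakpoints, $0$, and $1$. Hence the color vector of an optimal cluster can be written as $y=y'+y''$ so that:

- $v_h(y)=v_h(y')+v_h(y'')$ for both colors;
- each nonzero part is either monochromatic or has both proportions within a factor $1\pm\delta$ of $(r_1,r_2)$.

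Apply the construction of Lemma 4.2 to each part, with its vector in place of $y$, and choose the pivot with probabilities $\rho$. Every point is still fully assigned, and no violation increases.

The expected cost of a fairlet is at most $\bar s+2\rho_1\rho_2(a_1+a_2)$. In a monochromatic part, $\rho_1\rho_2=0$. In any other part, $\rho_h\le K\bar\theta_h$. So in both cases the cost is at most
$$\bar s+2K(\bar\theta_2\rho_1a_1+\bar\theta_1\rho_2a_2).$$
Write $A_h=\lambda\mathcal D_h^*/n_h$ and $V_h=(1-\lambda)\mathcal V_h^*/n_h$. Summing over all parts gives
$$\mathrm{LP}(S)\le\alpha\,\mathrm{OPT}+2K(\bar\theta_2\theta_1A_1+\bar\theta_1\theta_2A_2)+\theta_1V_1+\theta_2V_2.$$

For the Utilitarian objective, the terms after the first equal $K(A_1+A_2)+V_1+V_2\le K\,\mathrm{OPT}$.

For the Rawlsian objective, $\bar\theta=\theta$ and $A_h+V_h\le\mathrm{OPT}$. Assume $\theta_1\ge1/2$, so that $\theta_2\le2\theta_1\theta_2\le\theta_1$. The same terms are then at most
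$$K(\theta_1+2\theta_1\theta_2)\mathrm{OPT}=K(3\theta_1-2\theta_1^2)\mathrm{OPT}\le\tfrac98K\,\mathrm{OPT}.$$
Lemma 4.3 completes the proof. ∎

### Proof of Lemma 4.7

We ignore empty optimal clusters. For the others define
$$W_i=\max_{\theta\in\Theta}\sum_{j\in C_i}w_j>0,\qquad R_i=(\mathrm{OPT}/W_i)^{1/p}.$$
Use the weights that attain $W_i$. Minkowski's inequality and Fact A.3 give
$$W_i^{1/p}d(o_i,S_0)\le\Big(\sum_{j\in C_i}w_ja_j^p\Big)^{1/p}+\Big(\sum_{j\in C_i}w_jd^p(j,S_0)\Big)^{1/p}\le11\,\mathrm{OPT}^{1/p}.$$
Thus, with probability at least $k^{-k}$, the run starts with $d(z_i,o_i)\le11R_i$ for all $i$. Condition on this event. If $\mathrm{OPT}=0$, the initial centers are optimal, so assume $\mathrm{OPT}>0$.

Let $\tau=\epsilon^2/(8k)$. In a given iteration, put $b_j=d(j,z_i)$ for $j\in C_i$. Call $j\in C_i$ a *witness* if
$$\kappa a_j\le(1-4\eta)b_j\qquad\text{and}\qquad b_j\ge\tau R_i.$$
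Call the iteration *good* if, for the drawn pair $(i,q)$, some witness $j\in C_i$ satisfies $d(q,j)\le\eta b_j$.

**Claim B.1.** *If $\mathrm{LP}(Z)>(1+\epsilon)\kappa^p\mathrm{OPT}$, then the iteration is good with probability at least $\eta^3/k^2$.*

*Proof.* Use the current $\theta$, and let $B=\sum_jw_jb_j^p$. Assigning each $C_i$ to $z_i$ has $\theta$-weighted cost at most $B+V$. By Fact A.2,
$$B+V>(1+\epsilon)\kappa^p\mathrm{OPT}. \tag{6}$$
Since $A+V\le\mathrm{OPT}$, this implies $B>\epsilon\,\mathrm{OPT}$ and $B>(1+\epsilon)\kappa^pA$. In particular,
$$\sum_jw_j(b_j^p-\kappa^pa_j^p)\ge\epsilon B/2.$$
Points that fail the first witness condition contribute at most $8\eta B=\epsilon B/4$ to this sum. Points that fail the second contribute at most $\sum_iW_i\tau R_i^p\le k\tau\,\mathrm{OPT}\le\epsilon B/8$. The witnesses therefore have total $w_jb_j^p$ at least $\epsilon B/8$.

If some witness has $d(j,Z)\le\eta b_j$, the algorithm draws its cluster and its nearest center with probability at least $1/(2k^2)$.

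Otherwise every witness has $d^p(j,Z)\ge\eta^2b_j^p$. Since $\sum_jw_jd^p(j,Z)\le B$, a sampled point is a witness with probability at least $\eta^2\epsilon/8=4\eta^3$. The iteration is then good with probability at least $2\eta^3/k$. Both bounds exceed $\eta^3/k^2$. ∎

**Claim B.2.** *In a good iteration, let $\Delta$ and $\Delta'$ be the values of $d(z_i,o_i)$ before and after the update. Then $\Delta\ge4\eta\tau R_i$ and $\Delta'\le(1-\eta)\Delta$.*

*Proof.* Let $j$ be the witness, and write $a=a_j$ and $b=b_j$. The triangle inequality gives $4\eta b\le b-a\le\Delta\le2b$, which proves the first statement.

For finite $F$, the new center is at least as close to $q$ as $o_i$ is. Hence $\Delta'\le2d(q,o_i)\le2a+2\eta b$, and
$$\Delta-\Delta'\ge b-3a-2\eta b\ge2\eta b\ge\eta\Delta.$$

In the Euclidean case, let $L=d(q,z_i)\ge(1-\eta)b$. Then $d(q,o_i)\le(1-3\eta)b\le(1-2\eta)L$. Therefore
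$$\Delta'^2=(1-2\eta)\Delta^2+2\eta\,d^2(q,o_i)-2\eta(1-2\eta)L^2\le(1-2\eta)\Delta^2\le(1-\eta)^2\Delta^2.\qquad∎$$

We now finish the lemma. We have $11/(4\eta\tau)=704k/\epsilon^3$. By Claim B.2, as long as all iterations are good, each index is drawn at most $1+\eta^{-1}\ln(704k/\epsilon^3)$ times. So the $T$ iterations cannot all be good.

By Claim B.1, with probability at least $(\eta^3/k^2)^T$, every iteration is good until the target LP value is reached. On this event the target must be reached. ∎

### Proof of Theorem 4.8

We first check that $S_0$ can be computed. For finite $F$, socially fair clustering has a $(3^p+1)$-approximation in time $2^{O(k\log 2k)}$ times a polynomial [10]. Ordinary clustering has a polynomial-time $(\frac{3^p+1}2+\epsilon')$-approximation for any small fixed $\epsilon'$ [6]. Our weights $1/n_h$ lie in $[1/n,1]$, so rounding them and duplicating points gives ratio $3^p+1$ for weighted clustering too.

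In the Euclidean case we restrict the centers of $S_0$ to data points. Replacing each center by its nearest data point at most doubles every distance, and $2^p(3^p+1)\le10^p$. Randomized subroutines are repeated until they fail with probability at most $1/(2n)$.

By Lemma 4.7, all runs miss the target with probability at most $1/n$. In fact, the proof of Claim B.1 gives twice the stated probability, so this bound improves to $1/n^2\le1/(2n)$. Lemma 4.3 gives the cost guarantee. The running time follows from $T=O(k\epsilon^{-1}\log(2k/\epsilon))$.

To remove $c$, compute an optimal integral assignment for each $Z$. It suffices to require the $k\ell$ loads $y_{ih}$ to be integers, because each color then has a transportation problem with an integral optimum. Lenstra's theorem solves a mixed integer program with $t$ integer variables in time $f(t)$ times a polynomial, so this step is fixed-parameter tractable in $k\ell$.

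In this variant, draw $\theta$ as a uniform vertex of $\Theta$. If the integral optimum for $Z$ misses the target, then so does the assignment $C_i\mapsto z_i$, and (6) holds at some vertex. Claim B.1 loses only a factor $\ell$, which we offset with $\ell^T$ times as many runs. ∎

## C The Rounding Scheme

We prove Lemma 4.3. For the Utilitarian objective, the flow rounding of [14] turns an optimal fractional assignment to any $k$ centers into an integral one, increasing the cost by at most $2k\sum_h1/n_h$. We use it unchanged.

For the Rawlsian objective, let $x$ be an optimal fractional assignment with loads $y_{ih}$. Let $P$ be the polytope of assignments whose loads lie in $[\lfloor y_{ih}\rfloor,\lceil y_{ih}\rceil]$. Compute a vertex $x'$ of the intersection of $P$ with the equations
$$|y'_i|=|y_i|\quad\text{for all }i\in S,\qquad \mathcal D_h(x')=\mathcal D_h(x)\quad\text{for all }h. \tag{7}$$

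**Claim C.1.** *At most $2(k+\ell)$ of the loads $y'_{ih}$ are not integers.*

*Proof.* For each color $h$, form a bipartite graph between $\mathcal C^h$ and $S$, with an edge wherever $0<x'_{ij}<1$. The total color-$h$ load of the centers in a component is an integer. So if a component has $b\ge1$ nonintegral loads, then $b\ge2$.

Join one of these $b$ centers to each of the others by a path. Along each path, alternately increase and decrease the variables. A sufficiently small change in either direction stays in $P$, since it affects only the two nonintegral loads at the ends. These $b-1\ge b/2$ directions are linearly independent, as their effects on the loads show. Different components and colors use disjoint variables.

More than $2(k+\ell)$ nonintegral loads would thus give more than $k+\ell$ independent directions. A nonzero combination of them would preserve (7), contradicting that $x'$ is a vertex. ∎

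Now round each color separately, as in [14]. By flow integrality, we can find an integral assignment $\hat x$ with $\mathcal D_h(\hat x)\le\mathcal D_h(x')$ and with each load $\hat y_{ih}$ equal to the floor or ceiling of $y'_{ih}$. Only nonintegral loads change, each by less than one, and $\hat x\in P$. Hence
$$\sum_i|\hat y_{ih}-y_{ih}|\le k,\qquad \sum_i\big||\hat y_i|-|y_i|\big|\le\min\{k\ell,\ 2k+2\ell\}.$$
By Fact A.1, every $D_h$ increases by at most $c_R$. ∎

## D Tightness of the Two-Stage Ratios

We prove Theorem 4.6. For a large integer $N$, we construct instances with equal-sized colors in which every location is an allowed center. Each has a set $S$ and a number $\Delta>0$ with three properties.

1. Some solution has no violation and $\mathcal D_h/n_h=\Delta$ for every $h$.
2. The set $S$ is $\alpha/(1-1/N)$-approximate.
3. Every violation-free fractional assignment to $S$ has $\frac1\ell\sum_h\mathcal D_h/n_h\ge\Gamma_p\Delta$.

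These properties suffice. Run the construction with a slightly smaller value of $\alpha$, chosen so that $\sigma$ is rational and the resulting ratio still exceeds $\Gamma$. This is possible because $\sigma$ is continuous and strictly increasing in $\alpha$. For large $N$, the set $S$ meets the original approximation factor.

By compactness of the assignment polytope, as $\lambda\to0$ the minimum of $\frac1{\lambda\ell}\sum_hD_h(x)$ tends to its minimum over violation-free assignments. A maximum is at least a mean, so properties 1 and 3 give $\mathrm{LP}(S)>\Gamma U$ for small $\lambda$ under both objectives, where $U$ is the cost of the solution in property 1. Finally, duplicating all points leaves $\mathrm{LP}(S)$ and $U$ unchanged and drives $c$ to zero.

**The case $p=2$.** Let $k=\ell$ and set all tolerances to zero. Create locations $o_1,\dots,o_\ell$ and $z_1,\dots,z_\ell$. For each pair $(i,h)$, create $N$ distinct points of color $h$. Join each of them to $o_i$ by an edge of length $1$ and to $z_h$ by an edge of length $\sqrt\alpha$. Use shortest-path distances.

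The centers $o_i$ give property 1 with $\Delta=1$. The set $S=\{z_1,\dots,z_\ell\}$ has nearest-center cost $\alpha$ per point. Any $k$ centers leave all but $k$ points at distance at least $1$, which gives property 2.

Without violation, a $1-1/\ell$ fraction of the mass at $z_h$ has a color other than $h$, and this mass lies at distance $2+\sqrt\alpha$. The mean cost is
$$\frac\alpha\ell+\Big(1-\frac1\ell\Big)(2+\sqrt\alpha)^2=\Gamma_2.$$

**The case $p=1$.** Let $\gamma=(1-\sigma)/2$ and $\Delta=(\ell-1)\gamma$. By (1) and (4),
$$\Delta=\frac\sigma{\alpha+\sigma}<\frac12,\qquad (1-\Delta)\sigma=\alpha\Delta,\qquad \gamma\le\frac1\ell.$$
Set $r_h-\beta_h=\gamma$ and $r_h+\alpha_h=1$ for every color. Let $k=\ell(N+1)$, where $N$ is divisible by $\ell-1$. We describe the points by rational masses, which can be scaled to integers.

There are $\ell$ regions, and locations in different regions are at distance $5$. Region $h$ contains:

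- $N$ *inner* locations, each with mass $(1-\Delta)/N$ of color $h$;
- $N$ *outer* locations, each with mass $\Delta/N$ of a single color, divided equally among the colors other than $h$;
- one empty *hub*.

Within a region, join every inner location to every outer location by an edge of length $1$, and to the hub by an edge of length $\sigma$. Use shortest-path distances. Each color has total mass one.

Opening the inner locations and spreading the outer mass evenly among them gives property 1.

Let $S$ consist of the outer locations and the hubs. Its nearest-center cost is $(1-\Delta)\sigma=\alpha\Delta$ per color. Any $k$ centers miss at least $\ell(N-1)$ occupied locations, and each missed location costs at least $\Delta/N$. This gives property 2.

For property 3, fix a violation-free assignment. Suppose that a center in region $h$ receives mass $(1-\Delta)t$ from the inner locations of that region. Color $h$ makes up at most a $1-\Delta$ fraction of this cluster, so every other color has mass at least $\gamma t$ in it.

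- If the center is the hub, these masses cost at least $(1-\Delta)t\sigma+\Delta t(1+\sigma)=(\sigma+\Delta)t$.
- If the center is an outer location, $\ell-2$ of the other colors are at distance at least $2$. The masses cost at least $(1-\Delta)t+2(\ell-2)\gamma t=(\sigma+\Delta)t$.

These estimates charge at most $2$ per unit of mass. Inner mass that leaves its region pays $5$ per unit, so it still has at least $3\ge(\sigma+\Delta)/(1-\Delta)$ per unit uncharged. The total cost is therefore at least $(\sigma+\Delta)/(1-\Delta)$ times the total inner mass $\ell(1-\Delta)$. The mean over colors is at least
$$\sigma+\Delta=(\alpha+\sigma+1)\Delta=\Gamma_1\Delta.\qquad∎$$

## E Limitations

The polynomial-time gain is largest when there are few groups. As $\ell$ grows, $\Gamma_1$ tends to $2+\alpha$ and $\Gamma_2$ tends to $(2+\sqrt\alpha)^2$. Theorem 4.6 concerns arbitrary $\alpha$-approximate centers, so it does not rule out better polynomial-time ratios through a different choice of centers. The optimality in Remark 4.9 is proved only for the Rawlsian objective. RefineAlg is a theoretical algorithm, and we have not evaluated it empirically.
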